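# On the complexity of the data-driven Wasserstein distributionally robust integer problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimization problems whose $n$ variables range over $\{0,\dots,M\}$ and whose linear cost is known only through samples. The distributionally robust counterpart minimizes the worst expected cost over a Wasserstein ball around the samples, with ground norm $\ell_p$ and unrestricted support.

For binary variables, Kim, Watel, Faye and Hervet solve this counterpart with $n+1$ calls to a nominal solver, and they state that the method extends to bounded integers. We show that it does not. For $M\ge2$, $p<\infty$ and nonnegative costs, an exact nominal solver yields the approximation factor $M^{1/p}$, and improving this factor in general is NP-hard.

Our main result is that polynomial solvability is nevertheless preserved for every problem defined by a valued constraint language, with constraints given by tables and with bounds on the variables. Either the problem is NP-hard with nonnegative linear costs, or one linear relaxation of polynomial size is exact for all nondecreasing separable convex costs. In the second case, for nonnegative samples, the robust counterpart is polynomial when $M$ and a rational $p$ are fixed. For $p\in\{1,2,\infty\}$, it is polynomial in $M$ and the size of the tables. The dependence on $M$ is necessary in general: with $p=2$, negative costs and bounds written in binary, the counterpart is NP-hard on a box with no other constraint.

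**Keywords:** distributionally robust optimization, Wasserstein distance, integer programming, separable convex optimization, valued constraint satisfaction, computational complexity

## 1 Introduction

When the costs of a problem are uncertain, one can minimize their expectation under an estimated distribution, or protect against the worst scenario. Distributionally robust optimization (DRO) lies between the two: it minimizes the worst expectation over a set of distributions. In data-driven Wasserstein DRO (WDRO), this set is a ball of radius $\varepsilon$ around the empirical distribution, for the transport distance induced by a norm $\ell_p$ [14]. A basic question is whether this protection can make a tractable problem intractable. We study it for decisions that are quantities rather than yes-or-no choices.

**Example 1.** A carrier distributes two trucks between two roads. The driving times were recorded on four days.

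| road | day 1 | day 2 | day 3 | day 4 | mean |
|---|---|---|---|---|---|
| $A$ | 3 | 7 | 4 | 6 | 5 |
| $B$ | 6 | 4 | 6 | 5 | 5.25 |

For $p=2$ and $\varepsilon=1$, the worst expected cost of a plan is its mean cost plus its Euclidean norm. The plans $(2,0)$, $(1,1)$ and $(0,2)$ cost $12$, about $11.66$, and $12.5$, so the carrier should split the trucks. This plan is the midpoint of the other two. It is therefore never the unique optimum of a linear cost, and a nominal solver may never return it.

This difficulty does not arise with binary variables. Bertsimas and Sim [2] proved that the counterpart of a 0-1 problem under budgeted uncertainty reduces to $n+1$ nominal problems. Kim, Watel, Faye and Hervet [9] proved the same for WDRO, and [8] treats risk-averse objectives and restricted supports. Remark 3 of [9] states that bounded integer variables can be handled in the same way, in pseudo-polynomial time. However, the method needs the norm of a solution to depend only on the sum of its entries, which fails in Example 1.

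With integer variables, the natural subproblems have separable convex costs. The question is then whether such costs are as easy as linear ones. Hochbaum and Shanthikumar [7] showed that they are for totally unimodular systems. Similar results hold for block-structured programs [5] and in discrete convex analysis [15], while the principle fails for some mixed-integer programs [3]. Each of these positive results relies on a specific structure.

We prove the principle without any such structural assumption, for all problems defined by a *valued constraint language*. In these problems, constraints and cost terms are taken from a given list and may be applied to any variables. We assume that they are given by tables and that each variable may receive a lower and an upper bound. Our results are the following.

1. For every language, either nonnegative linear costs already give an NP-hard problem, or all nondecreasing separable convex costs can be minimized in polynomial time (Theorem 3.1). This is the largest class of separable costs with this property, unless P = NP (Proposition 3.1).
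2. In the second case, the WDRO counterpart with nonnegative samples is polynomial for fixed $M$ and rational $p$. It is also polynomial when $M$ is given in unary and $p\in\{1,2,\infty\}$ (Theorem 4.1).
3. For arbitrary feasible sets and nonnegative costs, the approximation threshold is $M^{1/p}$ (Theorem 5.1). For $1<p<\infty$, beating it takes exponentially many calls even to a nominal solver that accepts bounds (Theorem 5.2).
4. With bounds written in binary, $p=2$ and negative costs, the counterpart is NP-hard on a box (Theorem 5.3).

The closest work to the first result is that of Thapper and Živný [17], whose relaxation and algebraic criterion we use. Their dichotomy implies that the linear problem and the convex problem are each NP-hard or polynomial. It does not say that the two fall on the same side, which is what we prove. Studying two-valued gadgets in the presence of a disequality constraint is an idea from the classification of languages containing all unary costs [10]. Our new ingredient is an argument on minimal boxes (Lemma 3.4).

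Section 2 gives the definitions. Section 3 passes from linear to convex costs, and Section 4 derives the algorithm for WDRO. Section 5 contains the lower bounds.

## 2 Definition of the framework

### 2.1 Data-driven Wasserstein DRO

Throughout, $p\in[1,\infty]$ is fixed and is rational or infinite, and $1/p+1/q=1$. We are given samples $\xi^1,\dots,\xi^N\in\mathbb Q^n$, with empirical distribution $\widehat P_N$ and mean $\bar\xi$, and a rational $\varepsilon>0$.

**Definition 1.** The ball $B_{p,\varepsilon}(\widehat P_N)$ is the set of distributions $Q$ on $\mathbb R^n$ that can be coupled with $\widehat P_N$ so that $\mathbb E\|\xi-\xi'\|_p\le\varepsilon$.

For every $x\in\mathbb R^n$, it is known [9, 14] that
$$\sup_{Q\in B_{p,\varepsilon}(\widehat P_N)}\mathbb E_Q[\xi x]=\bar\xi x+\varepsilon\|x\|_q. \tag{1}$$
Indeed, the mean of $Q$ is within $\ell_p$ distance $\varepsilon$ of $\bar\xi$, and every such mean is reached by translating the samples.

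### 2.2 Problems defined by a language

Let $D_M=\{0,\dots,M\}$. A *box* is a set $[l,u]=\{x\in D_M^n: l\le x\le u\}$ with $l,u\in D_M^n$. A *cost function* is a map $\gamma:\mathbb N^r\to\mathbb Q\cup\{\infty\}$. A constraint is a cost function equal to $0$ where it is satisfied and to $\infty$ elsewhere. A *language* $\Gamma$ is a set of cost functions, possibly infinite.

**Definition 2.** A *linear instance* over $\Gamma$ is a function on $D_M^n$ that is infinite outside a box $[l,u]$ and, on this box, equals
$$\Psi(x)=\sum_i w_i\,\gamma_i(x_{S_i})+cx .$$
Here $\gamma_i\in\Gamma$, $w_i\in\mathbb Q_+$ and $c\in\mathbb Q_+^n$, and $S_i$ is a tuple of variables, with repetitions allowed. As usual, $0\cdot\infty=\infty$. The problem $\mathrm{Pb}(\Gamma)$ is to minimize a linear instance.

A *convex instance* is a function $\Phi(x)=\Psi(x)+\sum_j\varphi_j(x_j)$, where $\Psi$ is a linear instance and each $\varphi_j:D_M\to\mathbb Q$ is nondecreasing and convex.

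Except in Section 5.2, $M$ is written in unary. The functions $\gamma_i$ and $\varphi_j$ are given by their tables over $D_M$. For bounded arity, polynomial time in this encoding is pseudo-polynomial time. A *minimizer* always has a finite value, and we allow additive constants in instances. Linear instances are closed under sums, positive multiples, identification of variables and restriction to a box.

Languages describe, for example, systems of inequalities $\alpha x\le\beta y+b$, submodular interaction costs, bijections between variables, and covering constraints. To allow costs of both signs, one adds the function $d\mapsto-d$ to $\Gamma$. Flows and matchings are not of this form, because they limit the number of constraints in which a variable occurs.

**Definition 3.** The language $\Gamma$ is *hard* if $\mathrm{Pb}(\Gamma_0)$ is NP-hard for some finite $\Gamma_0\subseteq\Gamma$ and some fixed $M$.

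### 2.3 The WDRO counterpart of a problem

We replace $c$ by an uncertain vector whose samples are nonnegative. By (1), the problem WDRO-$\mathrm{Pb}(\Gamma)$ is to minimize
$$V(x)=\Psi(x)+\varepsilon\|x\|_q ,$$
where $\Psi$ is the linear instance with $c=\bar\xi$. If $\Gamma$ is hard, this problem is NP-hard, as one sees by taking $\varepsilon$ small. Our goal is the converse.

## 3 From linear costs to convex costs

We use the Sherali–Adams relaxation $\mathrm{SA}(2,3)$, as defined in [17]. It has a probability distribution on the assignments of each term, and one on the assignments of each set of at most three variables. These distributions must have consistent marginals on sets of at most two variables, and they must avoid infinite values. The objective is the total expected cost. This linear program has polynomial size. We call it *exact* on an instance if its value equals the minimum of the instance.

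We need two published facts. An operation $f:D^m\to D$ *preserves* a set $R\subseteq D^k$ if applying $f$ coordinatewise to $m$ elements of $R$ always gives an element of $R$. It is a *weak near-unanimity* operation if
$$f(y,x,\dots,x)=f(x,y,\dots,x)=\dots=f(x,\dots,x,y)\quad\text{for all }x,y .$$

Let $\Lambda$ be a finite set of cost functions on a finite set $D$. Assume that it contains the constraints $x=d$ for all $d\in D$, and that it contains $0\cdot\gamma$ whenever it contains $\gamma$. A *$\Lambda$-sum* is a finite sum of members of $\Lambda$ applied to variables. Let $\mathcal C(\Lambda)$ be the set of operations that preserve the set of minimizers of every $\Lambda$-sum. It is an *idempotent clone*: it contains the projections, it is closed under composition, and its members satisfy $f(x,\dots,x)=x$.

**Fact 1** ([17, Lemma 2.9 and Theorem 3.4]). *If $\mathcal C(\Lambda)$ contains a weak near-unanimity operation of every arity $m\ge3$, then $\mathrm{SA}(2,3)$ is exact on every $\Lambda$-sum.*

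**Fact 2** ([11, 13, 18]). *Let $\mathcal C$ be an idempotent clone on a finite set $D$ that has no weak near-unanimity operation of some arity at least $3$. Then there are a set $S\subseteq D$ preserved by $\mathcal C$, a nontrivial abelian group $G$ and a surjection $h:S\to G$ such that each $f\in\mathcal C$ satisfies*
$$h(f(x_1,\dots,x_m))=\sum_i r_i(h(x_i))\qquad(x_1,\dots,x_m\in S)$$
*for some endomorphisms $r_i$ of $G$ whose sum is the identity.*

We first turn a failure of the relaxation into a gadget on two values. We write tuples as words.

**Lemma 3.1.** *Suppose that $\mathrm{SA}(2,3)$ is not exact on some convex instance over $\Gamma$. Then there are a finite $\Gamma_0\subseteq\Gamma$, an integer $M$, values $a<b$ in $D_M$ and a convex instance $\Theta$ over $\Gamma_0$ with the following property. The triples $(x_1,x_2,x_3)$ taken by the minimizers of $\Theta$ are exactly $baa$, $aba$, $aab$ and possibly $bbb$.*

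*Proof.* Let $\Phi$ be the instance, $D=D_M$ its domain, and $\Gamma_0$ the set of cost functions it uses. Let $\Lambda$ consist of the functions $w_i\gamma_i$ and $0\cdot\gamma_i$, the functions $d\mapsto c_jd+\varphi_j(d)$, and all interval constraints on $D$. Then $\Phi$ is a $\Lambda$-sum, and every $\Lambda$-sum is a convex instance over $\Gamma_0$. By Fact 1, we can apply Fact 2 to $\mathcal C=\mathcal C(\Lambda)$. This gives $S$, $G$ and $h$.

Choose $a<b$ in $S$ with $h(a)\ne h(b)$ and $b-a$ minimum. An element of $S$ strictly between them would give a closer pair. Hence $\{a,b\}=S\cap[a,b]$, and $\mathcal C$ preserves this set. By the form of its operations, $\mathcal C$ also preserves
$$R=\{(x,y,z)\in\{a,b\}^3: h(x)+h(y)+h(z)=2h(a)+h(b)\}.$$
A triple with $k$ entries $b$ belongs to $R$ if and only if $(k-1)(h(b)-h(a))=0$. So $R$ consists of $baa$, $aba$, $aab$ and possibly $bbb$.

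We realize $R$ by the standard indicator construction. List its elements as $t^1,\dots,t^m$. Take one variable for each element of $D^m$, so that an assignment is an $m$-ary operation. For each $m$-ary $f\notin\mathcal C$, choose a $\Lambda$-sum $I_f$ with minimizers $\sigma^1,\dots,\sigma^m$ such that $f(\sigma^1,\dots,\sigma^m)$ is not a minimizer. Replace each variable $v$ of $I_f$ by the variable $(\sigma^1_v,\dots,\sigma^m_v)$. Let $\Theta$ be the sum of the resulting functions.

At an assignment $g$, the summand of $f$ has the value $I_f(g(\sigma^1,\dots,\sigma^m))$. Thus every $m$-ary member of $\mathcal C$ minimizes all summands, and every other operation fails to minimize one. The minimizers of $\Theta$ are therefore the $m$-ary members of $\mathcal C$.

For $k=1,2,3$, let $x_k$ be the variable $(t^1_k,\dots,t^m_k)$. These variables are distinct. A minimizer $g$ gives them the values $g(t^1,\dots,t^m)\in R$, and the projections give every element of $R$. □

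In the next three lemmas, $\Gamma_0$, $M$, $a$, $b$ and $\Theta$ are those of Lemma 3.1, and all instances have domain $D_M$. The *chord* of $\varphi_j$ between two values is the affine function that agrees with $\varphi_j$ at both. It is taken to be constant if the values coincide. It has a nonnegative slope, and it is at least $\varphi_j$ between the two values.

**Lemma 3.2.** *Let $\nu$ be the constraint $(x,y)\in\{ab,ba\}$. Then $\mathrm{Pb}(\Gamma_0\cup\{\nu\})$ reduces to $\mathrm{Pb}(\Gamma_0)$ in polynomial time.*

*Proof.* Let $s$ and $t$ be minimizers of $\Theta$ that begin with $baa$ and $aba$. Restrict $\Theta$ to the smallest box containing them, and replace each $\varphi_j$ by its chord between $s_j$ and $t_j$. We obtain a linear instance $\Psi_0\ge\Theta$, with equality at $s$ and $t$. Its minimizers are thus minimizers of $\Theta$ with $x_3=a$, and they include $s$ and $t$.

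Minimizing $\Psi_0-\min\Psi_0$ over all variables except $x_1,x_2$ therefore gives $0$ on $\{ab,ba\}$, and at least a constant $\mu>0$ elsewhere. To decide whether an instance using $\nu$ has a value at most $\tau$, replace each occurrence of $\nu$ by a copy of $K(\Psi_0-\min\Psi_0)$ whose other variables are new. It suffices that $K\mu$ exceed $\tau$ minus a lower bound on the remaining terms. □

The *trace* of an instance $\Phi$ is the function
$$F(\sigma)=\min\{\Phi(x):(x_1,x_2)=\sigma\},\qquad \sigma\in\{a,b\}^2 .$$
It is *proper* if $F(ab)$, $F(ba)$ and at least one of $F(aa)$, $F(bb)$ are finite. We consider the identity
$$F(aa)+F(bb)=F(ab)+F(ba). \tag{2}$$

**Lemma 3.3.** *If a linear instance over $\Gamma_0$ has a proper trace that violates (2), then $\Gamma$ is hard.*

*Proof.* By Lemma 3.2, we may use $\nu$. Identify $a,b$ with $0,1$, and link each variable $y$ to a partner $\bar y$ by $\nu$. We can then apply $F$ to variables or to their negations. We can also add any affine function of $y$, by charging $y$ or $\bar y$.

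If $F$ has an infinite value, we may assume that it is $F(1,1)$, after negating both arguments if necessary. Then $F$ is an affine function plus a penalty $\kappa=\infty$ at $(1,1)$. If $F$ is finite, it is an affine function plus a finite penalty $\kappa\ne0$ at $(1,1)$, and negating one argument changes the sign of $\kappa$.

In both cases, after scaling, we obtain a term that is at least $1$ at $(1,1)$ and zero elsewhere. Put it on each edge of a graph and add $-\sum_v y_v$. The minimum is the opposite of the size of a largest independent set. □

**Lemma 3.4.** *Suppose that every proper trace of a linear instance over $\Gamma_0$ satisfies (2). Then every proper trace $F$ of a convex instance over $\Gamma_0$ satisfies*
$$F(aa)+F(bb)\le F(ab)+F(ba).$$

*Proof.* Let $\Phi=\Psi+\sum_j\varphi_j$ be the instance, and let $s$ and $t$ attain $F(ab)$ and $F(ba)$. Call $x$ *diagonal* if $\Psi(x)<\infty$ and $(x_1,x_2)\in\{aa,bb\}$. Since $F$ is proper, a diagonal point exists. Let $B=[l,u]$ be an inclusion-minimal box containing $s$, $t$ and a diagonal point. Let $\Psi_B$ be the restriction of $\Psi$ to $B$. Its trace is proper, and it stays proper when linear costs are added.

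We claim that $u_j=\max(s_j,t_j)$ for all $j$. Suppose that $u_j$ is larger. By minimality of $B$, every diagonal point of $B$ has $x_j=u_j$. For $K>0$, the trace $F_K$ of $\Psi_B+Kx_j$ then satisfies
$$F_K(aa)+F_K(bb)\ge 2\min\Psi+2Ku_j ,$$
$$F_K(ab)+F_K(ba)\le\Psi(s)+\Psi(t)+2K(u_j-1).$$
For large $K$ this contradicts (2), which proves the claim.

Let $J=\{j: l_j<\min(s_j,t_j)\}$. By minimality again, every diagonal point of $B$ has $x_j=l_j$ for all $j\in J$. For $j\in J$, let $\lambda_j$ be the constant function $\varphi_j(l_j)$. For $j\notin J$, the endpoints of $[l_j,u_j]$ are $s_j$ and $t_j$, and we let $\lambda_j$ be the chord of $\varphi_j$ between them.

Consider the linear instance $\Psi'=\Psi_B+\sum_j\lambda_j(x_j)$, with trace $F'$. By convexity, $\Psi'\ge\Phi$ at every diagonal point. Since the $\varphi_j$ are nondecreasing, $\Psi'\le\Phi$ at $s$ and $t$. Hence
$$F(aa)+F(bb)\le F'(aa)+F'(bb)=F'(ab)+F'(ba)\le\Phi(s)+\Phi(t),$$
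and the right-hand side is $F(ab)+F(ba)$. □

We can now prove the main theorem.

**Theorem 3.1.** *For every language $\Gamma$, either $\Gamma$ is hard or $\mathrm{SA}(2,3)$ is exact on every convex instance over $\Gamma$. In the second case, convex instances given by tables can be minimized in polynomial time.*

*Proof.* Suppose that the relaxation is not always exact. Take $\Theta$ from Lemma 3.1, and let $\theta=\min\Theta$. Let $F$ be the trace of $\Theta+x_3$ under the additional bound $x_3\ge a$.

All values of $F$ are at least $\theta+a$. The triples $aba$ and $baa$ give $F(ab)=F(ba)=\theta+a$. The triple $aab$ shows that $F(aa)$ is finite. Moreover $F(aa)>\theta+a$, because no minimizer of $\Theta$ begins with $aaa$. So $F$ is proper and violates the conclusion of Lemma 3.4. Some linear instance must then have a proper trace that violates (2), and $\Gamma$ is hard by Lemma 3.3.

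When the relaxation is always exact, a minimizer is found by fixing the variables one at a time with bounds. This takes $O(nM)$ linear programs. □

If $\Gamma$ contains $d\mapsto-d$, the theorem covers all separable convex costs, since a convex function on $D_M$ is a nondecreasing convex function plus a multiple of $-d$. For general $\Gamma$, the class of costs cannot be enlarged.

**Proposition 3.1.** *Suppose that $\varphi:D_M\to\mathbb Q$ is not nondecreasing, or is not convex. Then there is a finite language $\Gamma$ such that $\mathrm{Pb}(\Gamma)$ is polynomial and $\mathrm{Pb}(\Gamma\cup\{\varphi\})$ is NP-hard.*

*Proof.* If $\varphi(d+1)<\varphi(d)$, take the constraint $x+y\le2d+1$ on $\{d,d+1\}^2$. A feasible linear instance is solved by giving each variable its least allowed value. With $\varphi$, we obtain the independent set problem.

If $\varphi(d-1)+\varphi(d+1)<2\varphi(d)$, take the constraints $x+y\ge2d$ and $x+y=2d$ on $\{d-1,d,d+1\}^2$. With integer bounds, their continuous relaxation has integer vertices. Indeed, at any feasible point, all non-integer numbers $x_j-d$ can be multiplied together by $1\pm\delta$, for small $\delta$, without losing feasibility. So $\mathrm{Pb}(\Gamma)$ is polynomial. With $\varphi$, a large multiple of $\varphi(x)+\varphi(x')$, where $x+x'=2d$, forces $x\in\{d-1,d+1\}$. The first constraint then expresses vertex cover. □

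**Remark 1.** The bounds are also needed. On $D_3$, take the constraints $x+y=3$ and $(x,y,z)\in\{0,3\}^3\cup(\{1,2\}^3\setminus\{111,222\})$. Both are preserved by the maps sending $(0,1,2,3)$ to $(0,0,3,3)$ and to $(0,3,0,3)$. With weights $2/3$ and $1/3$, these maps average to the identity. Without bounds, every linear cost thus has an optimum in $\{0,3\}^n$, and it is found by 2-colouring. Now link each variable to a partner by $x+x'=3$. For $q>1$, minimizing the $\ell_q$ norm decides whether a solution with values in $\{1,2\}$ exists. This is not-all-equal 3-SAT.

## 4 Main algorithm

As in [9], we replace a concave root by its tangents. Here this gives convex instances, which Theorem 3.1 allows us to solve.

For $q<\infty$ and $r,\delta>0$, consider the function $d\mapsto\varepsilon d^q/(q\,r^{q-1})$ on $D_M$. Round each of its $M$ increments down to a multiple of $\delta/(nM)$, and let $\varphi_{r,\delta}$ be the resulting function, with $\varphi_{r,\delta}(0)=0$. Rounding preserves the order of the increments, so $\varphi_{r,\delta}$ is nondecreasing and convex.

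**Algorithm 1.** Solving WDRO-$\mathrm{Pb}(\Gamma)$

```
Require: an instance (Ψ, ε), a list R of positive guesses
         for the optimal norm, a precision δ
Ensure:  a feasible solution, if one exists

C ← {zero vector}
for r in R do
    if q = ∞ then
        x(r) ← a minimizer of Ψ under the extra bounds x_j ≤ r
    else
        x(r) ← a minimizer of Ψ(x) + Σ_j φ_{r,δ}(x_j)
    add x(r) to C if it exists
return an element of C that minimizes V
```

**Lemma 4.1.** *If $\Psi(x^*)<\infty$ and $\|x^*\|_q\le r$, then $V(x(r))\le\Psi(x^*)+\varepsilon r+\delta$.*

*Proof.* This is immediate for $q=\infty$. Otherwise, concavity of the $q$-th root gives
$$\|x\|_q\le g(x):=r+\frac{\|x\|_q^q-r^q}{q\,r^{q-1}} ,$$
and $g(x^*)\le r$. Up to a constant, $\varepsilon g(x)$ exceeds $\sum_j\varphi_{r,\delta}(x_j)$ by an amount in $[0,\delta]$. Therefore
$$V(x(r))\le\Psi(x(r))+\varepsilon g(x(r))\le\Psi(x^*)+\varepsilon g(x^*)+\delta .\qquad\square$$

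**Theorem 4.1.** *Let $\Gamma$ be a language that is not hard. With nonnegative samples and the encoding of Section 2.2, WDRO-$\mathrm{Pb}(\Gamma)$ can be solved:*

1. *exactly in polynomial time if $q$ is an integer or infinite, in particular for $p\in\{1,2,\infty\}$;*
2. *exactly in polynomial time for any rational $q$, if $M$ is fixed;*
3. *within an additive error $\eta\varepsilon$ for any rational $q$ and $\eta\in(0,1]$, in time polynomial in the input size and $1/\eta$.*

*Proof.* In the first two cases, let the list contain every possible nonzero value of $\|x\|_q$ on $D_M^n$. There are $M$ such values if $q=\infty$, at most $nM^q$ if $q$ is an integer, and at most $(n+1)^M$ in general. By Lemma 4.1, some element of $C$ is within $\delta$ of the optimum.

The finite values of $V$, and the increments to be rounded, are algebraic numbers of bounded degree and polynomial bit size. They can be compared and rounded in polynomial time, and distinct values of $V$ differ by at least $2^{-\mathrm{poly}}$, for a computable polynomial in the input size [4]. We take $\delta$ below this gap, so the output is optimal. Each iteration is polynomial by Theorem 3.1.

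In the third case, list the positive multiples of $\eta/3$ up to $nM+1$, and take $\delta=\eta\varepsilon/3$. Select the best element of $C$ up to an error $\eta\varepsilon/3$. Lemma 4.1 bounds the total error by $\eta\varepsilon$. □

**Remark 2.** Theorem 3.1 also extends the exact result of Bertsimas and Sim [2] to integer variables, for every language that is not hard. For deviations $d_j\ge0$ and an integer budget $k$,
$$\max_{|S|\le k}\sum_{j\in S}d_jx_j=\min_{\theta\ge0}\Big(k\theta+\sum_j\max(d_jx_j-\theta,0)\Big).$$
The minimum is attained at $0$ or at some $d_jx_j$, so $nM+1$ convex instances suffice. This reduction to piecewise linear costs is due to Goetzmann, Stiller and Telha [6], who assume a solver for such costs.

**Remark 3.** Algorithm 1 only needs a solver for separable convex costs with bounds. By [7], it also applies to totally unimodular systems, such as integer flows.

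## 5 Limits of the framework

### 5.1 Arbitrary feasible sets

We now consider an arbitrary set $X\subseteq D_M^n$ and the objective $V(x)=\bar\xi x+\varepsilon\|x\|_q$. The first part of the next theorem is what the method of [9] actually gives. The second part shows that Remark 3 of [9] fails unless P = NP.

**Theorem 5.1.** *Let $M\ge2$ and $p<\infty$, and let the samples be nonnegative.*

1. *An $\alpha$-approximation algorithm for nonnegative linear costs on $X$ gives an $\alpha M^{1/p}$-approximation for $V$, with $nM+1$ calls.*
2. *There is a class of integer linear programs with variables in $D_M$ that is polynomial for all nonnegative linear costs, and on which it is NP-hard to approximate $V$ within any constant factor smaller than $M^{1/p}$.*

*Proof.* 1. Let $h(k)=k^{1/q}$, with $h(0)=0$. Write $|x|=\sum_jx_j$ and $U(x)=\bar\xi x+\varepsilon h(|x|)$. On $D_M^n$ we have $h(|x|)\le\|x\|_q\le M^{1/p}h(|x|)$, so $U\le V\le M^{1/p}U$.

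Set $a_0=1$. For $1\le i\le nM$, choose a rational $a_i$ between $h(i+1)-h(i)$ and $h(i)-h(i-1)$. This interval has inverse polynomial length if $q<\infty$, and it contains $0$ if $q=\infty$. The line $a_ik+b_i$ through $(i,h(i))$ lies above $h$ on the integers, so $b_i\ge0$.

Let $x^i$ be the answer for the cost $\bar\xi+\varepsilon a_i\mathbf 1$. If $x^*$ minimizes $V$ and $i=|x^*|$, then
$$U(x^i)\le(\bar\xi+\varepsilon a_i\mathbf 1)x^i+\varepsilon b_i\le\alpha U(x^*).$$
We return the $x^i$ with the least value of $U$.

2. Take a 3-CNF formula on variables $y\in\{0,1\}^m$. Add variables $z\in\{0,1\}$, $v\in\{0,1\}^M$ and $x_{ik}\in D_M$ for $1\le i\le M$, $1\le k\le K$. Impose
$$\sum_iv_i=1+(M-1)z,\qquad x_{ik}=Mv_i-(M-1)z ,$$
and require the literals of each clause to sum to at least $z$.

If $z=0$, then $v$ is a unit vector and $y$ is free. If $z=1$, then $v$ and $x$ are all ones and $y$ satisfies the formula. The average of the $M$ solutions with $z=0$ and $y=0$ is coordinatewise at most every solution with $z=1$. So one of these $M$ solutions is optimal for any nonnegative linear cost.

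With the single sample $0$, the objective $V$ is proportional to the norm. A solution with $z=0$ has norm at least $MK^{1/q}$. A solution with $z=1$ has norm at most $(MK+M+m+1)^{1/q}$. The ratio tends to $M^{1/p}$ as $K/(M+m+1)$ grows, so a smaller factor would decide satisfiability. □

One might hope that a solver accepting bounds is enough to obtain Theorem 4.1. It is not, so the ability to combine instances in Section 3 is essential.

**Theorem 5.2.** *Fix $M\ge2$, $1<p<\infty$ and $1\le\rho<M^{1/p}$. Suppose that $X\subseteq D_M^n$ is accessed only through an oracle that minimizes any linear cost over the intersection of $X$ with any box. Every randomized algorithm that finds a $\rho$-approximation for $V$ with probability at least $1/2$ makes $2^{\Omega(n)}$ calls in the worst case.*

*Proof.* We use the single sample $0$. Choose $\delta\in(0,1/2)$ such that $(1-2\delta)M^{q-1}>\rho^q(1+\delta M^q)$, and an integer $k$ such that $2M(1-\delta)^k\le\delta$.

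Draw vectors $z^1,\dots,z^L$ with independent entries, equal to $0$, $1$ and $M$ with probabilities $\delta$, $1-2\delta$ and $\delta$. For a set of $k$ indices, let $\bar z$ be the average of the corresponding vectors. Let $J$ be the set of coordinates where both $0$ and $M$ occur among them. Then
$$\mathbb E\big[\bar z_j\mathbf 1_{j\in J}\big]\ge1-2M(1-\delta)^k\ge1-\delta .$$
By Hoeffding's inequality and a union bound, we can fix $L=2^{\Omega(n)}$ vectors such that, for every index $i$ and every set of $k$ indices,
$$\|z^i\|_q^q\le(1+\delta M^q)n,\qquad\sum_{j\in J}\bar z_j\ge(1-2\delta)n .$$

Let $Y$ be the set of points of $D_M^n$ with at least $\tau=\lfloor(1-2\delta)n/M\rfloor$ entries equal to $M$, and let $X_i=Y\cup\{z^i\}$. For large $n$, the choice of $\delta$ ensures that $z^i\notin Y$ and that $z^i$ is the only $\rho$-approximate solution in $X_i$.

Say that a query $(c,l,u)$ *exposes* $i$ if $z^i\in[l,u]$ and $cz^i<cy$ for all $y\in Y\cap[l,u]$. We claim that no query exposes $k$ indices. If one did, the box would allow the full range $[0,M]$ on the corresponding set $J$. The vector $(\bar z_j/M)_{j\in J}$ lies in the polytope $\{y\in[0,1]^J:\sum_jy_j\ge\tau\}$, whose vertices are integer. Hence $\bar z$ is a convex combination of points of $Y\cap[l,u]$. One of these points costs at most $c\bar z$, a contradiction.

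Let the oracle for $X_i$ return $z^i$ when the query exposes $i$, and answer like a fixed oracle for $Y$ otherwise. Fix the random bits of an algorithm that makes at most $T$ calls. Treat its output $x$ as one more query, with $l=u=x$. The algorithm can succeed on $X_i$ only if one of the first $T+1$ queries of its run on $Y$ exposes $i$. So it succeeds for at most $k(T+1)$ indices. Averaging over the random bits gives $k(T+1)\ge L/2$. □

### 5.2 Bounds written in binary

We finally show that the running time in Theorem 4.1 cannot in general be made polynomial in $\log M$, unless P = NP. The proof uses Diophantine approximation, in the spirit of Lagarias [12], and the encoding of 3-SAT by incongruences due to Stockmeyer and Meyer [16]. A related problem, with the norm in a constraint rather than in the objective, is shown to be NP-hard in [1].

Let $e(t)$ be the squared distance from $t$ to $\mathbb Z$. This function is 1-Lipschitz and at most $1/4$.

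**Lemma 5.1.** *From a 3-CNF formula, one can compute in polynomial time a function $H(t)=\sum_{j=1}^ne(\alpha_jt+\beta_j)$ with rational coefficients, a positive integer $\Pi$, and rationals $H_0\ge0$ and $\kappa\in(0,1]$, such that:*

- *$\alpha_1=1$, $\beta_1=0$, $\alpha_j\in(0,1]$, $\beta_j\in[0,1)$, $\Pi\alpha_j\in\mathbb Z$ and $H_0+\kappa\le n$;*
- *if the formula is satisfiable, then $H(s)=H_0$ for some integer $s\in[0,\Pi]$;*
- *otherwise, $H(t)\ge H_0+\kappa$ for all real $t$.*

*Proof.* We may assume that each clause has three distinct variables. Assign the first odd primes to the variables. For each prime, forbid all residues other than $0$ and $1$. For each clause, forbid the residue that falsifies it, modulo the product of its three primes. This gives pairs $(r_i,m_i)$ with polynomially bounded $m_i\ge3$. The formula is satisfiable if and only if some integer $s$ satisfies $s\not\equiv r_i\pmod{m_i}$ for all $i$. Put $\Pi=\prod_im_i$.

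For a modulus $m$, let $g(z)=e(z/m+1/2)$. This function has period $m$ and equals $(z/m-1/2)^2$ on $[0,m]$. For every integer $z$, it follows that
$$2g(z)-g(z-1)-g(z+1)=\frac2m\mathbf 1_{m\mid z}-\frac2{m^2}.$$
The sum $\sum_{k=-1}^{m-2}g(z+k)$ does not depend on the integer $z$. Adding it gives
$$3g(z)+\sum_{k=2}^{m-2}g(z+k)=C_m+\frac2m\mathbf 1_{m\mid z},$$
for a rational $C_m\in[0,m/4]$. The left-hand side has $m$ terms, counted with multiplicity.

Let $H'(t)$ be the sum of these left-hand sides for $m=m_i$ and $z=t-r_i$, with the offsets reduced modulo 1. It has $n_0=\sum_im_i$ terms. Put $H_0=\sum_iC_{m_i}$ and $\kappa=1/n_0$. At an integer $s$, we have $H'(s)=H_0$ if $s$ avoids all forbidden residues, and $H'(s)\ge H_0+2\kappa$ otherwise.

Let $H(t)=n_0^3\,e(t)+H'(t)$, which has $n=n_0^3+n_0$ terms. It agrees with $H'$ on the integers. If $s$ is an integer nearest to $t$, then
$$H(t)\ge H'(s)-n_0|t-s|+n_0^3|t-s|^2\ge H'(s)-\kappa/4 .$$
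The three properties follow. □

**Theorem 5.3.** *Let $p=2$, and let the feasible set be a box of nonnegative integer vectors whose bounds are written in binary. Given $\varepsilon$ and one sample with negative entries, it is NP-hard to decide whether the WDRO counterpart has a negative optimum.*

*Proof.* Take the data of Lemma 5.1. Let $R=\Pi+4n$, and let $L$ be the least multiple of $\Pi$ with $L\ge16nR/\kappa$. Define $v_j=\alpha_j+\beta_j/L$, and take the sample $-v$. The box is given by $L\le x_1\le L+\Pi$ and $0\le x_j\le2L$ for $j\ge2$. Since $\|v\|_2\ge1$, bisection finds in polynomial time a rational $\varepsilon>0$ with
$$\theta:=L^2(\|v\|_2^2-\varepsilon^2)\in[H_0+\kappa/4,\;H_0+\kappa/2].$$

The value $V(x)=\varepsilon\|x\|_2-vx$ is negative if and only if $\|x\|_2^2-2\tau\,vx+\varepsilon^2\tau^2<0$ for some $\tau>0$. This inequality can be written as
$$\|x-\tau v\|_2^2<\theta\tau^2/L^2. \tag{3}$$
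For $\tau=L+t$, we have $\tau v_j\equiv\alpha_jt+\beta_j+\beta_jt/L$ modulo 1. So, for $|t|\le R$,
$$\Big|\sum_je(\tau v_j)-H(t)\Big|\le nR/L\le\kappa/16. \tag{4}$$

Suppose that the formula is satisfiable. Take $t=s$ from Lemma 5.1, and let $x$ be an integer vector nearest to $\tau v$. This vector lies in the box. By (4), $\|x-\tau v\|_2^2\le H_0+\kappa/16<\theta$. Since $\tau\ge L$, (3) holds.

Suppose now that the formula is unsatisfiable and that (3) holds for some $x$ in the box. As $v_1=1$ and $\theta\le n$, we get $|x_1-\tau|<n\tau/L\le\tau/2$. Hence $\tau\le2x_1\le4L$. It follows that $|x_1-\tau|\le4n$, and so $|t|\le R$. By (3) and (4),
$$H_0+\tfrac{15}{16}\kappa\le\|x-\tau v\|_2^2<\theta(1+R/L)^2\le\theta+3nR/L\le H_0+\tfrac{11}{16}\kappa ,$$
which is a contradiction. □

## 6 Conclusion and perspectives

For binary variables, Wasserstein robustness preserves complexity through a black-box reduction. For $M\ge2$ and $p<\infty$, such a reduction cannot in general beat the factor $M^{1/p}$, unless P = NP. Polynomial solvability is still preserved, in the sense of Theorem 4.1, for every valued constraint language with bounds. The reason is that a gadget on which the relaxation fails with convex costs can always be turned into a proof of hardness with linear costs.

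Three questions remain open. The first is whether Theorem 3.1 extends to constraints of unbounded arity given by formulas instead of tables. The second is whether it holds when each variable may occur in only two constraints, a setting that contains flows and matchings. The third concerns hard languages, for which one would like to know how much of a nominal approximation ratio carries over to the robust counterpart.
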